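\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathcal B}

\title{How Many Good Doctors?\\ \large Identification from anonymous records when doctors use linear scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trial favors treating everyone, what proportion of patients see a doctor whose own strategy does better? Shahn and Stensrud bound this proportion from above, assuming that case mix is unrelated to strategy and that no doctor does worse than treating nobody. We ask whether it can be identified from records that contain patient characteristics but no doctor identifiers. For unrestricted strategies it cannot. We show that the same two assumptions identify it exactly if each doctor thresholds a personal linear score of recorded continuous characteristics and a support condition holds. The distribution of strategies itself generally remains unidentified. The records cannot detect pairs of doctors who make opposite decisions, but the opposite of a doctor who beats the trial is worse than treating nobody. We give the sharp identified set when such doctors are allowed, and a finite-sample lower confidence bound. For scores with $m+1$ weights, under density bounds on the characteristics and margin conditions, we show that the minimax rate of estimation is $n^{-1/(m+2)}$.
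\end{abstract}

\section{Introduction}

A doctor who departs from the recommendation of a trial is claiming to know something that the average effect misses. \citet{shahn2026} ask how often that claim can be true. From the mean outcomes under `treat all', `treat none' and usual care, they bound the proportion of encounters with doctors who outperform the better arm. Their bound rests on a lenient premise: no doctor is worse than the inferior arm.

An upper bound can warn patients against trusting their doctors, but it cannot show that a single good doctor exists. The obvious way to find one is to follow individual doctors through many encounters, as \citet{chan2022} do for radiologists. Imagine instead a registry in which each doctor appears once, or in which the doctors' names have been removed. It does record the characteristics on which decisions were based. Can we count the good doctors without being able to evaluate any one of them?

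We study this question for doctors who treat when a weighted sum of patient characteristics crosses a threshold, a long-standing description of clinical judgment \citep{hoffman1960}. Weights and thresholds may vary arbitrarily between doctors. Usual care then follows a random coefficients binary choice model, which has a known blind spot. Its data determine only the odd part of the distribution of weights, so equal numbers of doctors with opposite weights cancel. \citet{ichimura1998} and \citet{gautier2013} remove the ambiguity by confining all weights to a hemisphere. \citet{gautier2018} weaken this to the requirement that opposite weights never both occur, and \citet{gaillac2021} study regressors with limited support. Excluding opposite strategies is unattractive in medicine. Some doctors operate on the sickest patients because they need it most, and others on the fittest because they tolerate it best. `Treat all' and `treat none' are themselves opposites.

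Our main observation is that the premise of Shahn and Stensrud removes exactly the part of the ambiguity that matters for their question. A strategy beats `treat all' if and only if its opposite is worse than `treat none'. Good doctors therefore have nobody to cancel against. Under a support condition, their proportion is point identified, and so is the distribution of their strategies (Theorem~\ref{thm:id}). This can fail if we drop either linearity or the support condition (Theorem~\ref{thm:fail}).

We then estimate the proportion. The convergence rates of \citet{gautier2013} and \citet{gautier2018} concern a smooth density of weights, and use a covariate density that is known or can be estimated well. \citet{scheid2026} study inference on functionals of a preference distribution from finitely many choice probabilities. Our target is the probability of a set that must itself be learned from the trial. Under density bounds and margin conditions, we find its minimax rate with no smoothness assumption on the distribution of weights or of covariates (Theorem~\ref{thm:est}).

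\section{Setting}

We follow the notation of \citet{shahn2026}. A random encounter involves a patient with characteristics $Z$ and potential utilities $Y(0),Y(1)\in[0,1]$, and a doctor $D$ with treatment rule $g_D$. The treatment is $A=g_D(Z)\in\{0,1\}$ and the outcome is $Y=Y(A)$. Write
\[
V_T=E[Y(1)],\qquad V_C=E[Y(0)],\qquad V_U=E[Y],\qquad \Delta=V_T-V_C,
\]
and suppose throughout that $V_T>V_U>V_C$. A fixed rule $g$ has value $V^g=E[Y(g(Z))]$ and advantage $\delta_g=V^g-V_T$. We write $V^D$ and $\delta_D$ for these quantities at $g=g_D$. The target is
\[
\pi(\delta^*)=P(\delta_D>\delta^*),\qquad \delta^*\ge0 .
\]
We call a rule \emph{good} if $\delta_g>0$. Our first two assumptions are those of Shahn and Stensrud.

\begin{assumption}[Case mix]\label{a1}
$E[Y(a)\mid Z,D]=E[Y(a)\mid Z]$ for $a=0,1$. The distribution $F_D$ of $Z$ among the patients of doctor $D$ is independent of $g_D$.
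\end{assumption}

\begin{assumption}[No bad doctors]\label{a2}
$V^D\ge V_C$ almost surely.
\end{assumption}

Under these assumptions they show that $P(\delta_D\ge0)\le(V_U-V_C)/\Delta$. We add $Z$ to their data. Thus usual care provides the law of $(Z,A,Y)$, and a trial in the same population provides the law of $(Z,Y(a))$ for each $a$. Doctors are never identified. Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, where $m\ge1$.

\begin{assumption}[Linear scores]\label{a3}
For a known feature map $x$ into $\mathbb R^{m+1}\setminus\{0\}$, the direction $S=x(Z)/|x(Z)|$ has a density $f$ with respect to $\sigma$, and $g_D(Z)=\one\{\beta_D\cdot S>0\}$ for some $\beta_D\in\mathbb S^m$.
\end{assumption}

The leading case is $x(z)=(1,z)$ with $m$ continuous characteristics. Identification also requires patients to vary enough.

\begin{assumption}[Support]\label{a4}
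One of the following holds.
\begin{enumerate}
\item[(a)] $f(s)+f(-s)>0$ for almost every $s$.
\item[(b)] $x(z)=(1,z)$, and $Z$ has a density that is positive on an open convex set $\Omega\subset\mathbb R^m$ and zero elsewhere. If $m\ge2$, there is also a known open ball $\Omega_0\subset\Omega$ on which each doctor's rule is constant.
\end{enumerate}
\end{assumption}

Condition (a) is the usual full support condition. Condition (b) permits bounded characteristics. Its ball is a group of clear-cut patients, such as the extremely frail, whom each doctor handles uniformly. Some doctors may treat all of them and others none.

Let $\B$ be the set of permitted rules. It contains all linear score rules, except that under (b) with $m\ge2$ it contains only those constant on $\Omega_0$. We label rules by $\beta$ and regard almost surely equal rules as the same. Let $\mu$ be the distribution of the doctor's rule on $\B$.

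\section{Some preliminary results}

Assumption~\ref{a1} makes $Z$ independent of $g_D$, because $P(Z\in E\mid g_D)=E[F_D(E)\mid g_D]$ does not depend on $g_D$. Under Assumption~\ref{a3}, the observed treatment curve $q(z)=P(A=1\mid Z=z)$ therefore satisfies
\begin{equation}\label{eq:H}
2q(Z)-1=H\mu(S),\qquad H\mu(s)\equiv\int\sgn(\beta\cdot s)\,d\mu(\beta).
\end{equation}

The \emph{mirror image} of a rule $g$ is $1-g$. For linear scores, mirroring sends $\beta$ to $-\beta$. Since $Y(g(Z))+Y(1-g(Z))=Y(0)+Y(1)$,
\begin{equation}\label{eq:mirror}
V^{1-g}=V_C-\delta_g .
\end{equation}
It is convenient to center values. With $\tau(z)=E[Y(1)-Y(0)\mid Z=z]$, let
\[
u(\beta)=V^\beta-\tfrac12(V_T+V_C)=\tfrac12E[\tau(Z)\sgn(\beta\cdot S)],\qquad c=\Delta/2+\delta^* .
\]
The function $u$ is continuous, odd, and identified by the trial. In this notation, $\pi(\delta^*)=\mu\{u>c\}$, and Assumption~\ref{a2} says that $\mu\{u<-\Delta/2\}=0$.

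Write $\check\nu$ for the mirror image of a measure or function $\nu$. Call $\nu$ symmetric if $\check\nu=\nu$ and odd if $\check\nu=-\nu$. Symmetric measures contribute nothing to \eqref{eq:H}. The next lemma says that nothing else is lost.

\begin{lemma}\label{lem:inj}
Under Assumptions~\ref{a3} and~\ref{a4}, a finite odd signed measure $\nu$ on $\B$ with $H\nu(S)=0$ almost surely is zero.
\end{lemma}

Under (a) this is the classical injectivity of the hemispherical transform \citep{rubin1999,gautier2013}. Under (b) we deduce it from Helgason's support theorem. Appendix A covers both cases.

\section{When can the good doctors be counted?}

Cancel as many mirror pairs as possible from $\mu$. What remains, and the mass that was canceled, are
\[
\mu_0=(\mu-\check\mu)_+\qquad\text{and}\qquad\kappa=1-\mu_0(\B),
\]
where $(\cdot)_+$ denotes the positive part of a signed measure. The earlier conditions that exclude opposite weights force $\kappa=0$, in which case $\mu=\mu_0$. We allow $\kappa>0$.

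\begin{theorem}\label{thm:id}
Suppose Assumptions~\ref{a1}, \ref{a3} and~\ref{a4} hold, and let $\delta^*\ge0$.
\begin{enumerate}
\item[(i)] The data determine $\mu_0$. The distributions on $\B$ compatible with the data are exactly the measures $\mu_0+\mu_e$ with $\mu_e$ nonnegative, symmetric and of mass $\kappa$.
\item[(ii)] If Assumption~\ref{a2} holds, then $\mu=\mu_0$ on the set of good rules. In particular,
\[
\pi(\delta^*)=\mu_0\{\beta:\delta_\beta>\delta^*\}
\]
is point identified. The data are compatible with Assumption~\ref{a2} if and only if $\mu_0\{V^\beta<V_C\}=0$.
\item[(iii)] Suppose instead that $V^D\ge V_C-\eta$ almost surely, where $0<\eta\le\infty$. If some rule in $\B$ has $\delta^*<\delta_\beta\le\eta$, the sharp identified set for $\pi(\delta^*)$ is
\[
\big[\,\mu_0\{\delta_\beta>\delta^*\},\ \mu_0\{\delta_\beta>\delta^*\}+\kappa/2\,\big].
\]
Otherwise it is the left endpoint alone.
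\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix A.
\end{proof}

The same number is thus the exact proportion under Assumption~\ref{a2} and a sharp lower bound without it. If doctors may fall below `treat none' by at most $\eta$, we can still count those who beat `treat all' by more than $\eta$.

\begin{remark}[Ties]
Part (ii) also identifies $P(\delta_D\ge\delta^*)$ for every $\delta^*>0$. It does not in general identify $P(\delta_D\ge0)$. That probability includes doctors who simply treat everyone, and they can cancel against doctors who treat nobody.
\end{remark}

\begin{remark}[An unrecorded characteristic]
Suppose $Z=(X,U)$, where only $X$ is recorded, $U$ is uniform given $X$, and each $Y(a)$ is a function of $(X,U)$ that is strictly increasing in $U$. Then $U$ is the rank of the observed outcome, given $X$, in the trial arm that received the same treatment. Under this rank invariance condition, Theorem~\ref{thm:id} allows scores that depend on $U$.
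\end{remark}

For example, let severity $Z$ be uniform on $(0,1)$ and let $Y$ be binary, with $E[Y(1)\mid Z]=3/4$ and $E[Y(0)\mid Z]=1-Z$. Then $V_T=0.75$ and $V_C=0.5$. The rule `treat if $Z>t$' has advantage $t(1-2t)/4$, so it is good exactly when $0<t<1/2$. No rule `treat if $Z<t$' is good, and Assumption~\ref{a2} excludes those with $0<t<1/2$. Hence
\[
\pi(0)=q(\tfrac12-)-q(0+).
\]
This is the familiar calculation of compliers minus defiers \citep{angrist1996}, with Assumption~\ref{a2} removing the defiers on just the interval where it matters.

Now compare two health systems. In the first, 20\% of encounters are with doctors who treat everyone and the rest are with doctors who treat nobody, so $q\equiv0.2$. In the second, 5\% treat everyone, 75\% treat nobody, 10\% treat above a cutoff uniform on $(0,1/2)$, and 10\% treat below a cutoff uniform on $(1/2,1)$. This gives $q(z)=0.25-0.2|z-1/2|$. The systems have the same joint law of $(A,Y)$, with $V_U=0.55$, so the bound of Shahn and Stensrud is 20\% in both. Their measure of useful tailoring, $\mathrm{cov}(A,Y(1)-Y(0))$, is zero in both. Yet the treatment curves reveal that $\pi(0)=0$ in the first system and $\pi(0)=10\%$ in the second. Without Assumption~\ref{a2}, the identified sets are $[0,20\%]$ and $[10\%,15\%]$.

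The added assumptions cannot simply be dropped.

\begin{theorem}\label{thm:fail}
\begin{enumerate}
\item[(i)] Suppose Assumption~\ref{a1} holds and $Z$ has no atoms. If rules are unrestricted, the data are compatible with a population satisfying Assumptions~\ref{a1} and~\ref{a2} in which no doctor is good.
\item[(ii)] Let $x(z)=(1,z)$ with $m\ge2$, let $Z$ be bounded with a density, and let $\delta^*>0$. Suppose some linear score rule has advantage above $\delta^*$. Suppose also that, for some unit vector $\theta_0$, every cutoff rule on $\theta_0\cdot Z$, in either direction, has advantage below $\delta^*$. Then there are two doctor populations that satisfy Assumptions~\ref{a1}--\ref{a3} and generate the same data, but have different $\pi(\delta^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

The last hypothesis of (ii) says that some combination of characteristics is of little use by itself. It holds, for instance, when $Z$ is uniform on a ball and $\tau$ is affine, with $\theta_0$ orthogonal to the gradient of $\tau$.

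\section{How many records does it take?}

Suppose we observe $n$ independent usual care encounters $(S_i,A_i)$. Suppose we also have an independent trial $(S_i',A_i',Y_i')$ of $n$ patients from the same population, randomized by a fair coin. Unbiased estimators of $u$ and $c$ are
\[
\hat u(\beta)=\frac1n\sum_i(2A_i'-1)Y_i'\sgn(\beta\cdot S_i'),\qquad
\hat c=\delta^*+\frac1n\sum_i(2A_i'-1)Y_i' .
\]

We look for weights $\gamma\in\mathbb R^n$ that turn the usual care patients into an examination. A doctor with rule $\beta$ would receive the mark
\[
B_\gamma(\beta)=\sum_i\gamma_i\sgn(\beta\cdot S_i).
\]
We want a mark near one when $\delta_\beta>\delta^*$, and near zero for the other rules allowed by Assumption~\ref{a2}. Each question is answered by a different doctor, but the expected total is still the average mark. Fix a resolution $\varepsilon\in(0,1]$ and define
\[
J(\beta)=\big[\one\{\hat u(\beta)>\hat c+5\varepsilon\},\ \one\{\hat u(\beta)>\hat c+\varepsilon\}\big],\qquad
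b(\gamma)=\sup_{\beta\in\B:\ \hat u(\beta)\ge0}\dist\big(B_\gamma(\beta),J(\beta)\big).
\]
Let $\hat\gamma$ be the minimizer of $b(\gamma)+|\gamma|$ with the smallest Euclidean norm. For $\alpha\in(0,1)$, put
\[
\hat\pi=\sum_i\hat\gamma_i(2A_i-1),\qquad r=b(\hat\gamma)+|\hat\gamma|\sqrt{2\log(2/\alpha)} .
\]
Only finitely many sign patterns occur, so this is a finite convex program. Trading worst-case bias against the norm of the weights follows \citet{donoho1994} and \citet{hirshberg2021}. Here it spares us from estimating $f$.

For the rate, we use a condition on the patient population alone.

\begin{assumption}[Regular patient population]\label{a5}
For some $\Lambda\ge1$, we have $1/\Lambda\le f(s)+f(-s)\le\Lambda$ almost everywhere, and $\sigma\{\beta:|\delta_\beta-\delta^*|\le t\}\le\Lambda t$ for all $t>0$.
\end{assumption}

By Lebesgue's differentiation theorem, the second condition holds for almost every $\delta^*$, with some $\Lambda$. The first holds if $x(Z)$ is a nondegenerate Gaussian vector. It also holds for cutoff rules on a single continuous characteristic, after a monotone transformation to the Cauchy distribution. With an intercept and $m\ge2$, it requires heavy tails.

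\begin{theorem}\label{thm:est}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and let $\delta^*\ge0$.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha-16(n+1)^{2m+2}e^{-n\varepsilon^2/128}$,
\[
\pi(\delta^*+6\varepsilon)-r\ \le\ \hat\pi\ \le\ \pi(\delta^*)+r .
\]
The right-hand inequality does not need Assumption~\ref{a2}.
\item[(ii)] If Assumption~\ref{a4} holds, then $r\to0$ in probability for fixed $\varepsilon$ and $\alpha$.
\item[(iii)] Suppose Assumption~\ref{a5} holds, $\B$ contains all linear score rules, and
\begin{equation}\label{eq:margin}
P(\delta^*<\delta_D\le\delta^*+t)\le Mt\qquad\text{for all }t>0 .
\end{equation}
Take $\varepsilon=n^{-1/(m+2)}$ and truncate $\hat\pi$ to $[0,1]$. Then
\[
E|\hat\pi-\pi(\delta^*)|\le C\,n^{-1/(m+2)},
\]
where $C$ depends only on $m$, $\Lambda$ and $M$.
\item[(iv)] Fix $M>0$ and any patient population that satisfies Assumption~\ref{a5} and in which some linear score rule has advantage above $\delta^*$. There is $C'>0$ such that, for all large $n$,
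\[
\inf_{\tilde\pi}\ \sup\ E|\tilde\pi-\pi(\delta^*)|\ge C'n^{-1/(m+2)} .
\]
The supremum is over doctor populations satisfying Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:margin}. The estimator $\tilde\pi$ may use the usual care outcomes and may know the patient population.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

Part (i) makes $\hat\pi-r$ a lower confidence bound for $\pi(\delta^*)$ whether or not the support condition holds. Poor support shows up as a large $r$. Parts (iii) and (iv) match for each regular patient population in which the advantage $\delta^*$ can be exceeded. In particular, a larger trial would not improve the rate. For $m=1$ we recover the cube root rate known from current status data \citep{groeneboom1992}.

\section{Discussion}

Assumption~\ref{a2} was introduced to limit how many good doctors there could be. For linear scores and sufficiently varied patients, it determines how many there are, and which rules they follow. The ambiguity that remains concerns only doctors whose values lie between the two arms of the trial.

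The price is a strong model of judgment. Each doctor must apply a fixed linear score to characteristics that the analyst can recover, which leaves out inconsistency and most private information. Theorem~\ref{thm:fail} shows that some restriction on rules is unavoidable, but we do not claim that linearity is the only one that works. Our identification result does not cover discrete characteristics. With an intercept and several bounded or light-tailed characteristics, Theorem~\ref{thm:est}(i) remains valid, as does (ii) under the support condition, but we have not determined the optimal rate. Even in the regular case the rate deteriorates quickly with $m$, so the method is best suited to decisions that turn on a few measurements.

\begin{thebibliography}{99}

\bibitem[Angrist et~al.(1996)]{angrist1996}
J.~D. Angrist, G.~W. Imbens and D.~B. Rubin. Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455, 1996.

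\bibitem[Chan et~al.(2022)]{chan2022}
D.~C. Chan, M.~Gentzkow and C.~Yu. Selection with variation in diagnostic skill: evidence from radiologists. \emph{Quarterly Journal of Economics}, 137:729--783, 2022.

\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270, 1994.

\bibitem[Gaillac and Gautier(2021)]{gaillac2021}
C.~Gaillac and E.~Gautier. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720, 2021.

\bibitem[Gautier and Kitamura(2013)]{gautier2013}
E.~Gautier and Y.~Kitamura. Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica}, 81:581--607, 2013.

\bibitem[Gautier and Le~Pennec(2018)]{gautier2018}
E.~Gautier and E.~Le~Pennec. Adaptive estimation in the nonparametric random coefficients binary choice model by needlet thresholding. \emph{Electronic Journal of Statistics}, 12:277--320, 2018. arXiv:1106.3503.

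\bibitem[Groeneboom and Wellner(1992)]{groeneboom1992}
P.~Groeneboom and J.~A. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.

\bibitem[Helgason(1999)]{helgason1999}
S.~Helgason. \emph{The Radon Transform}. Second edition, Birkh\"auser, 1999.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.

\bibitem[Hoffman(1960)]{hoffman1960}
P.~J. Hoffman. The paramorphic representation of clinical judgment. \emph{Psychological Bulletin}, 57:116--131, 1960.

\bibitem[Ichimura and Thompson(1998)]{ichimura1998}
H.~Ichimura and T.~S. Thompson. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{Journal of Econometrics}, 86:269--295, 1998.

\bibitem[Pollard(1984)]{pollard1984}
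D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Rubin(1999)]{rubin1999}
B.~Rubin. Inversion and characterization of the hemispherical transform. \emph{Journal d'Analyse Math\'ematique}, 77:105--128, 1999.

\bibitem[Scheid et~al.(2026)]{scheid2026}
A.~Scheid, J.~Wan, G.~Aridor, N.~Kallus and A.~Bibaut. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790, 2026.

\bibitem[Shahn and Stensrud(2026)]{shahn2026}
Z.~Shahn and M.~Stensrud. Trust me, I'm a doctor? arXiv:2605.01050, 2026.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\section*{Appendix}

\subsection*{Appendix A: Proofs of Lemma~\ref{lem:inj} and Theorem~\ref{thm:id}}

For a function $w$ on the sphere, write $Hw$ for $H$ applied to the measure $w\,d\sigma$. We use two published facts.

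First, $H$ multiplies spherical harmonics of degree $l$ by a constant $\lambda_l$, where
\begin{equation}\label{eq:eig}
\lambda_l=0\ \text{ for even }l,\qquad |\lambda_l|\asymp l^{-(m+1)/2}\ \text{ for odd }l,
\end{equation}
with constants depending only on $m$ \citep[Proposition 5]{gautier2018}.

Second, let $m\ge2$. A continuous compactly supported function on $\mathbb R^m$ that integrates to zero over every hyperplane missing a compact convex set vanishes outside that set \citep[Chapter I, Theorem 2.6 and Corollary 2.8]{helgason1999}.

\paragraph{Lemma~\ref{lem:inj} under (a).}
The function $H\nu$ is odd, so it vanishes $\sigma$-almost everywhere. For a harmonic $\Phi$ of odd degree $l$, Fubini's theorem gives $0=\int\Phi\,H\nu\,d\sigma=\lambda_l\int\Phi\,d\nu$. Even harmonics integrate to zero because $\nu$ is odd. Harmonics span a dense subspace of the continuous functions, so $\nu=0$.

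\paragraph{Lemma~\ref{lem:inj} under (b), $m=1$.}
Let $\nu'$ be the restriction of $\nu$ to the rules $\one\{z>t\}$ with $t\in\Omega$, and let $a$ be its mass on `treat all'. These rules and their mirror images exhaust $\B$. By oddness, $a+\int\sgn(z-t)\,d\nu'(t)=0$ for almost every $z\in\Omega$. Differentiating in the sense of distributions gives $\nu'=0$, and then $a=0$.

\paragraph{Lemma~\ref{lem:inj} under (b), $m\ge2$.}
Translate so that $\Omega_0$ is centered at the origin, and let $\rho$ be its radius. The polar set $\Omega^\circ=\{y:y\cdot z\le1\text{ for all }z\in\Omega\}$ is compact and convex. Let $p_\Omega$ be its support function. For a unit vector $\theta$ and $t>0$, we have $\theta/t\in\Omega$ exactly when $t>p_\Omega(\theta)$.

Every rule in $\B$ that treats the patients in $\Omega_0$ has a unique representation $\one\{y\cdot z<1\}$ with $|y|\le1/\rho$ and either $y=0$ or $y\notin\Omega^\circ$. The remaining rules are their mirror images. Let $\nu'$ be the restriction of $\nu$ to the first family, viewed as a compactly supported measure in $y$. By oddness,
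\[
\int\sgn(1-y\cdot z)\,d\nu'(y)=0\qquad\text{for almost every }z\in\Omega .
\]
Taking $z\in\Omega_0$ gives $\nu'(\mathbb R^m)=0$. By Fubini's theorem, $|\nu'|\{y\cdot z=1\}=0$ for almost every $z$. Hence $\nu'\{y\cdot\theta>t\}=0$ for almost every $(\theta,t)$ with $t>p_\Omega(\theta)$.

Convolve $\nu'$ with a smooth probability density supported in the ball of radius $\xi$. The resulting function integrates to zero over $\{y\cdot\theta>t\}$ whenever $t>p_\Omega(\theta)+\xi$. This holds first for almost every $\theta$, and then for all $\theta$ by continuity. Differentiating in $t$ shows that the function integrates to zero over every hyperplane missing the closed $\xi$-neighborhood of $\Omega^\circ$. It therefore vanishes outside that neighborhood. Letting $\xi\to0$ shows that $\nu'$ is concentrated on $\Omega^\circ$, and hence on $\{0\}$. Its total mass is zero, so $\nu'=0$. \qed

\paragraph{Theorem~\ref{thm:id}(i).}
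We have $H\mu=\frac12H(\mu-\check\mu)$. By \eqref{eq:H} and Lemma~\ref{lem:inj}, a distribution $\mu'$ on $\B$ produces the observed $q$ if and only if $\mu'-\check\mu'=\mu-\check\mu$. So $\mu_0$ is determined. Any such $\mu'$ equals $\mu_0+\min(\mu',\check\mu')$, which has the stated form. Conversely, every $\mu_0+\mu_e$ has the required odd part, since $\mu-\check\mu=\mu_0-\check\mu_0$.

Any distribution of rules that reproduces $q$ also reproduces the rest of the data. To see this, draw $Z$ and the rule independently, and let them determine $A$. Then draw $(Y(0),Y(1))$ from its original conditional law given $(Z,A)$. The law of $(Z,A,Y(0),Y(1))$ is unchanged. Assumption~\ref{a1} holds because $E[Y(a)\mid Z,A]=E[Y(a)\mid Z]$ in the original model.

\paragraph{Theorem~\ref{thm:id}(ii).}
By \eqref{eq:mirror} and Assumption~\ref{a2}, $\check\mu$ gives no mass to good rules. So $\mu_0=\mu$ on that set.

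The condition $\mu_0\{V^\beta<V_C\}=0$ is necessary for Assumption~\ref{a2} because every compatible distribution dominates $\mu_0$. For sufficiency, note that $\B$ contains a rule $\beta_0$ with $|u(\beta_0)|\le\Delta/2$. Under (a) take a zero of the continuous odd function $u$, and under (b) take `treat all'. Split $\mu_e$ equally between $\pm\beta_0$.

\paragraph{Theorem~\ref{thm:id}(iii).}
The measure $\mu_0\le\mu$ respects the weakened assumption. A symmetric $\mu_e$ respects it exactly when it is concentrated on $\{|u|\le\Delta/2+\eta\}$. The set $\{u>c\}$ is disjoint from its mirror image, so $\mu_e\{u>c\}\le\kappa/2$. This mass is zero unless some rule $\beta_1$ has $c<u(\beta_1)\le\Delta/2+\eta$, that is, $\delta^*<\delta_{\beta_1}\le\eta$. If such a rule exists, dividing $\mu_e$ between the pairs $\pm\beta_0$ and $\pm\beta_1$ attains every value in $[0,\kappa/2]$. \qed

\subsection*{Appendix B: Proof of Theorem~\ref{thm:fail}}

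\paragraph{Part (i).}
Fix an integer $N$ and let $E_j=\{z:j/N\le q(z)<(j+1)/N\}$ for $j=0,\dots,N$. Lyapunov's convexity theorem splits $E_j$ into sets $E_{j,0},\dots,E_{j,N-1}$ with equal probabilities and equal integrals of $\tau$. Index doctors by a uniform $\omega\in[0,1)$, and let doctor $\omega$ treat $z\in E_{j,i}$ when the fractional part of $\omega+i/N$ is below $q(z)$. This reproduces $q$, and hence all the data, as in Appendix A.

Within $E_j$, each doctor treats $j$ whole pieces and at most part of one more. Since $|\tau|\le1$, both $E[g_\omega\tau;E_j]$ and $E[q\tau;E_j]$ are within $P(E_j)/N$ of $(j/N)E[\tau;E_j]$. Summing over $j$ gives $|V^\omega-V_U|\le2/N$. For large $N$, every value lies in $(V_C,V_T)$.

\paragraph{Part (ii).}
The construction uses the polynomial moment conditions for the Radon transform \citep{helgason1999}. Suppose $|Z|\le R$, and write rules as $\one\{\theta\cdot z>t\}$ with $(\theta,t)\in\mathbb S^{m-1}\times[-R,R]$. Mirroring changes the signs of both $\theta$ and $t$. Let
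\[
h=\one\{u>c\}-\one\{u<-c\},\qquad M_j(\theta)=\int_{-R}^Rh(\theta,t)\,t^j\,dt .
\]
By continuity of $u$ and the hypotheses, the odd function $h$ is nonzero on an open set. By compactness of $[-R,R]$, it vanishes for all $t$ when $\theta$ is near $\theta_0$.

If every $M_j$ agreed almost everywhere with a polynomial, each would vanish on an open subset of the connected sphere $\mathbb S^{m-1}$, and so on all of it. Then $h$ would be zero almost everywhere, a contradiction. Hence some $M_j$ has a nonzero inner product with a harmonic $\Phi$ of degree greater than $j+1$.

Put $\psi(\theta,t)=\Phi(\theta)t^j$, so that $\int\psi h\ne0$. Since $\psi$ is either symmetric or odd, it must be odd. For $|z|\le R$, the integral $\int_{-R}^R t^j\sgn(\theta\cdot z-t)\,dt$ is a polynomial in $\theta$ of degree at most $j+1$, and so is orthogonal to $\Phi$. Thus $H\psi=0$ at every patient.

Let $\varphi=\psi\,(\one\{u>0\}+\frac12\one\{u=0\})$. Then $\psi=\varphi-\check\varphi$, so $H\varphi=0$ at every patient as well. For small $a>0$, define $\mu^\pm$ by giving density $a\varphi_\pm$ to the rules $(\theta,t)$, and splitting the remaining mass equally between `treat all' and `treat none'. Draw doctors independently of patients and their potential outcomes.

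Both populations satisfy Assumptions~\ref{a1}--\ref{a3}, since $\varphi$ is supported on $\{u\ge0\}$. Both have $V_U=(V_T+V_C)/2+O(a)$, which lies in $(V_C,V_T)$. They have the same $q$, and so generate the same data. Their values of $\pi(\delta^*)$ differ by $a\int_{\{u>c\}}\psi=\frac a2\int\psi h\ne0$. \qed

\subsection*{Appendix C: Proof of Theorem~\ref{thm:est}}

\paragraph{Part (i).}
Let $\mathcal E$ be the event that $\sup_\beta|\hat u-u|\le\varepsilon/2$ and $|\hat c-c|\le\varepsilon/2$. Consider a class of functions bounded by one that takes at most $N$ patterns on any sample of size $n$. Symmetrization and Hoeffding's inequality bound the probability of a uniform deviation above $t$ by $8Ne^{-nt^2/32}$ \citep[Section II.3]{pollard1984}. By Sauer's lemma, $\sgn(\beta\cdot s)$ takes at most $(n+1)^{2m+2}$ patterns. Adding the one function that defines $\hat c$ gives
\begin{equation}\label{eq:E}
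P(\mathcal E^c)\le16(n+1)^{2m+2}e^{-n\varepsilon^2/128}.
\end{equation}

On $\mathcal E$, we claim that for every $\gamma$ and $\mu$-almost every $\beta$,
\begin{equation}\label{eq:sand}
\one\{u(\beta)>c+6\varepsilon\}-b(\gamma)\le B_\gamma(\beta)\le\one\{u(\beta)>c\}+b(\gamma).
\end{equation}
If $\hat u(\beta)\ge0$, this holds because $J(\beta)$ lies between the two indicators. If $\hat u(\beta)<0$, then $\hat u(-\beta)>0$, so $B_\gamma(\beta)=-B_\gamma(-\beta)\le b(\gamma)$. This gives the right-hand inequality. In the same case $u(\beta)<\varepsilon/2$, so the left-hand indicator is zero. Assumption~\ref{a2} gives $u(-\beta)\le\Delta/2\le c$, so $B_\gamma(-\beta)\le b(\gamma)$. This gives the left-hand inequality.

Condition on the trial and on $S_1,\dots,S_n$, which together fix $\hat\gamma$. The signs $2A_i-1$ are then independent with means $H\mu(S_i)$. So $\hat\pi$ has conditional mean $\int B_{\hat\gamma}\,d\mu$ and conditional variance at most $|\hat\gamma|^2$. Integrating \eqref{eq:sand} and applying Hoeffding's inequality proves (i).

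\paragraph{A comparison bound.}
Let $k$ be any function on $\B$ with
\begin{equation}\label{eq:k}
\one\{u>c+4\varepsilon\}\le k\le\one\{u>c+2\varepsilon\},
\end{equation}
and put $h=k-\check k$. On $\mathcal E$, if $\hat u(\beta)\ge0$, then $k(-\beta)=0$ and $h(\beta)=k(\beta)\in J(\beta)$.

For a square integrable $W$, let $TW(\beta)=E[W(S)\sgn(\beta\cdot S)]$, and consider the weights $\gamma_i=W(S_i)/n$. The maximal inequality for Vapnik--Chervonenkis classes with envelope $|W|$ \citep[Theorem 2.14.1]{vdv1996} gives
\[
E\sup_\beta|B_\gamma(\beta)-TW(\beta)|\le C_m\{EW(S)^2/n\}^{1/2}.
\]
Also $E|\gamma|\le\{EW(S)^2/n\}^{1/2}$. Since $\hat\gamma$ is a minimizer,
\begin{equation}\label{eq:oracle}
E\big[\{b(\hat\gamma)+|\hat\gamma|\}\one_{\mathcal E}\big]\le\sup_{\B}|TW-h|+(C_m+1)\{EW(S)^2/n\}^{1/2}.
\end{equation}

\paragraph{Part (ii).}
With the metric $P(g(Z)\ne g'(Z))$, the set $\B$ is compact, being a continuous image of a closed subset of the sphere. Choose a continuous function of $u$ as $k$ in \eqref{eq:k}. Then $h$ is continuous and odd on $\B$, as is $TW$ for each bounded $W$.

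Suppose a signed measure $\nu$ on $\B$ annihilates every such $TW$. Then $H\nu(S)=0$ almost surely. By Lemma~\ref{lem:inj} the odd part of $\nu$ vanishes, so $\nu$ annihilates $h$. By the Hahn--Banach theorem, $h$ is a uniform limit of functions $TW$ with $W$ bounded. The claim now follows from \eqref{eq:E} and \eqref{eq:oracle}.

\paragraph{A smoothing lemma.}
From here on Assumption~\ref{a5} holds, and norms are those of $L^2(\sigma)$. The set where $\beta\cdot s$ and $\beta'\cdot s$ have opposite signs is symmetric and has $\sigma$-measure at most $|\beta-\beta'|/2$. Hence $|u(\beta)-u(\beta')|\le\Lambda|\beta-\beta'|$.

Fix a smooth $\phi\ge0$ that equals one near zero and vanishes on $[1,\infty)$. Let $K$ be the averaging operator on the sphere with kernel proportional to $\phi(\Lambda^2|\beta-\beta'|^2/\varepsilon^2)$. It is self-adjoint, and acts on each space of harmonics by a scalar of modulus at most one. Differentiating the kernel shows that, for $|v|\le1$, the derivatives of order $j$ of $Kv$ are $O(\varepsilon^{-j})$.

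Let $L$ be the nonnegative Laplacian on the sphere, and let $v_l$ be the component of degree $l$ of $v$. Define
\[
Q_j(v)=\sum_{l\ge1}\{l(l+m-1)\}^j\|v_l\|^2=\langle L^jv,v\rangle .
\]

\begin{lemma}\label{lem:smooth}
Let $t\in[c,c+3\varepsilon]$ and $k=K\one\{u>t\}$. Then $\one\{u>t+\varepsilon\}\le k\le\one\{u>t-\varepsilon\}$, and $Q_j(k)\lesssim\varepsilon^{1-2j}$ for every real $j\ge1$, with a constant depending only on $j$, $m$ and $\Lambda$. If $t=c$ and $\max u>c$, then also $Q_j(k)\gtrsim\varepsilon^{1-2j}$ for every integer $j\ge2$ and all small $\varepsilon$, with a constant that may depend on $u$ and $c$.
\end{lemma}

\begin{proof}
The first claim follows from the Lipschitz bound on $u$. It shows that $k$ is locally constant outside $G=\{|u-t|\le\varepsilon\}$, and Assumption~\ref{a5} gives $\sigma(G)\le4\Lambda\varepsilon$. For integer $j$, the quantity $Q_j(k)$ equals $\|L^{j/2}k\|^2$ or $\|\nabla L^{(j-1)/2}k\|^2$, according to parity. It is therefore $O(\varepsilon\cdot\varepsilon^{-2j})$. H\"older's inequality extends the bound to real $j\ge1$.

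For the lower bound, $u$ is continuous and takes values on both sides of $c$. So for small $\varepsilon$, the function $k$ equals one and zero on sets whose measures are bounded below. The $L^1$ Poincar\'e inequality gives $\int_G|\nabla k|\,d\sigma\gtrsim1$, and Cauchy--Schwarz then gives $Q_1(k)\gtrsim\varepsilon^{-1}$. Next,
\[
Q_1(k)=\int_Gk\,Lk\,d\sigma\le\{\sigma(G)Q_2(k)\}^{1/2},
\]
so $Q_2(k)\gtrsim\varepsilon^{-3}$. Finally, H\"older's inequality and the upper bound on $Q_1$ give
\[
Q_j(k)\ge Q_2(k)^{j-1}/Q_1(k)^{j-2}\gtrsim\varepsilon^{1-2j}.\qedhere
\]
\end{proof}

\paragraph{Part (iii).}
Take $t=c+3\varepsilon$ in Lemma~\ref{lem:smooth}, so that $k$ satisfies \eqref{eq:k}. Let $w=\sum_{l\text{ odd}}2k_l/\lambda_l$. By \eqref{eq:eig},
\[
\|w\|^2\lesssim Q_{(m+1)/2}(k)\lesssim\varepsilon^{-m}.
\]
Moreover $Hw=k-\check k=h$, and the identity holds everywhere because both sides are continuous.

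Put $\bar f=(f+\check f)/2$ and $W=w/\bar f$. Both $W(s)\sgn(\beta\cdot s)$ and $W(s)^2$ are even in $s$, so $f$ may be replaced by $\bar f$ in their expectations. This gives $TW=Hw=h$ and $EW(S)^2\le2\Lambda\|w\|^2$. The right side of \eqref{eq:oracle} is therefore $O((n\varepsilon^m)^{-1/2})$. By \eqref{eq:sand}, \eqref{eq:margin} and the conditional variance bound, the truncated estimator satisfies
\[
E|\hat\pi-\pi(\delta^*)|\le6M\varepsilon+O\big((n\varepsilon^m)^{-1/2}\big)+P(\mathcal E^c).
\]
At $\varepsilon=n^{-1/(m+2)}$, the first two terms are $O(n^{-1/(m+2)})$. The last is of smaller order by \eqref{eq:E}, since $n\varepsilon^2\ge n^{1/3}$.

\paragraph{Part (iv).}
Take $\varepsilon=n^{-1/(m+2)}$ and $j=m+1$, and set
\[
k=K\one\{u>c\},\qquad\psi=\varepsilon^{2j}L^jKk .
\]
Then $\psi$ is bounded uniformly in $\varepsilon$, integrates to zero, and is supported in $\{|u-c|\le2\varepsilon\}$. The operator $K$ is self-adjoint and commutes with $L$. So Lemma~\ref{lem:smooth} and \eqref{eq:eig} give
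\begin{equation}\label{eq:two}
\int_{\{u>c\}}\psi\,d\sigma=\varepsilon^{2j}Q_j(k)\gtrsim\varepsilon,\qquad
\|H\psi\|^2\lesssim\varepsilon^{4j}Q_{2j-(m+1)/2}(k)\lesssim\varepsilon^{m+2}.
\end{equation}

Choose $\beta_0$ with $u(\beta_0)=0$, and a small constant $a>0$. Let $\mu^\pm$ consist of the measure $a\psi_\pm\,d\sigma$, which has mass $O(\varepsilon)$, with the remaining mass split equally between $\beta_0$ and $-\beta_0$. Draw doctors independently of patients and their potential outcomes.

For large $n$, both populations are supported on $\{u\ge0\}$ and have $V_U=(V_T+V_C)/2+O(\varepsilon)$. They therefore satisfy Assumptions~\ref{a1}--\ref{a3} and $V_T>V_U>V_C$. They satisfy \eqref{eq:margin} once $a\Lambda\sup|\psi|\le M$. By \eqref{eq:two}, their values of $\pi(\delta^*)$ differ by at least a constant times $a\varepsilon$.

The two models share the law of the trial data, the law of $Z$, and the law of $Y$ given $(Z,A)$. Their treatment curves lie in $[1/4,3/4]$ for large $n$, and differ by $aH\psi(S)/2$. Bounding Kullback--Leibler divergence by chi-squared divergence, the divergence between the two samples is at most
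\[
\tfrac43\,na^2\,E[H\psi(S)^2]\le\tfrac43\,na^2\Lambda\|H\psi\|^2\lesssim a^2n\varepsilon^{m+2}=a^2 .
\]
For small enough $a$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point bound then shows that every estimator has expected absolute error at least a constant times $\varepsilon$ under one of the two populations. \qed

\end{document}
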